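# A SHORT PROOF THAT THE OPTIMAL Q-OR METHOD IS EQUIVALENT TO GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meurant constructed a non-orthogonal Krylov basis for which the quasi-orthogonal residual (Q-OR) method has the residual norms of GMRES, provided the construction does not break down. We give a proof of a few lines, for real nonsingular systems in exact arithmetic. The equations defining each basis vector are orthogonality conditions, and they turn the Q-OR condition into the normal equations of GMRES. The argument covers both the construction from the moment matrices and the recurrence used in practice. It shows that the iterates themselves coincide up to the first breakdown, and that this breakdown occurs exactly when GMRES first stagnates.

**Key words.** linear systems, Krylov methods, Q-OR algorithm, GMRES, stagnation

**AMS subject classifications.** 65F10

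## 1. Introduction.

Let $A$ be a real nonsingular matrix of order $n$ and $b$ a nonzero real vector. Starting from zero, a Krylov method for $Ax=b$ takes its $k$th iterate in $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$. GMRES [8] chooses the iterate with the smallest residual norm. A Q-OR method [2] builds a basis $v_1,v_2,\dots$ of these subspaces and chooses the iterate whose residual is a multiple of $v_{k+1}$.

Meurant [5, Theorem 3.1] gave an algorithm for the basis and showed that, barring breakdown, the two methods then have the same residual norms. His argument uses a formula for the Q-OR residual norms from [1], the maximization of a coordinate on an ellipsoid, and an expression for the GMRES residual norms in terms of moment matrices. (He notes that the last of these can be bypassed.) A second, practical algorithm is derived in [5] by minimizing a rational function, with the help of a secular equation and the Sherman–Morrison formula.

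The purpose of this paper is to prove the theorem, for both algorithms, with none of these tools. We check directly that each algorithm makes $v_{k+1}$ orthogonal to $A\mathcal K_k$. The Q-OR residual inherits this property, which characterizes the GMRES residual. No optimization problem has to be solved, and no residual norm has to be computed.

The underlying ideas are classical. For the description of minimal residual methods by orthogonality, see [3, 7]. The ORTHORES method of Young and Jea [9] generates its residuals by imposing conditions of this kind. Eiermann and Ernst [2] observed that essentially any Krylov method is an orthogonal residual method for a suitable inner product. Jiránek, Rozložník, and Gutknecht [4] studied the normalized GMRES residuals, which form a basis when there is no stagnation. The mere existence of an optimal basis follows from these works, and we do not claim it as new. The theorem says more, namely that specific algorithms, which never run GMRES, produce such a basis. The orthogonality we use also appears in [5, Lemma 4.3], where it is deduced from the solution of the minimization problem. Our contribution is to obtain it first, from the defining equations. The proof in [5] is the only one for these algorithms that we know, although we have not been able to compare with the monograph [6].

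The paper is organized as follows. Section 2 defines the two methods. Section 3 proves the theorem for each algorithm and locates the breakdowns. Section 4, which is not needed for these proofs, recovers from one identity the extremal property by which the basis was found in [5].

## 2. Q-OR methods and GMRES.

We work in exact arithmetic. As in [5], we take $x_0=0$ and $\|b\|=1$, which is achieved by a shift and a scaling. Let $d$ be the largest integer with $\dim\mathcal K_d=d$; we do not require $d=n$. Then $A\mathcal K_d=\mathcal K_d$. We set $\mathcal K_0=\{0\}$.

The GMRES iterate $x_k^G$ is the unique minimizer of $\|b-Ax\|$ over $\mathcal K_k$. By the normal equations, it is the unique $x$ such that

$$x\in\mathcal K_k,\qquad b-Ax\perp A\mathcal K_k. \tag{2.1}$$

Let $r_k^G=b-Ax_k^G$. GMRES *stagnates* at iteration $k$ if $\|r_k^G\|=\|r_{k-1}^G\|$. By uniqueness of the minimizer, this means $x_k^G=x_{k-1}^G$. For $0\le k<d$, the subspace $A\mathcal K_k$ is a hyperplane of $\mathcal K_{k+1}$ that does not contain $b$. Therefore $r_k^G\ne0$ and

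$$\{v\in\mathcal K_{k+1}:\ v\perp A\mathcal K_k\}=\operatorname{span}\{r_k^G\},\qquad 0\le k<d. \tag{2.2}$$

Since $r_d^G=0$, there is no stagnation at iteration $d$.

An *ascending basis* is a sequence of unit vectors $v_1=b,v_2,\dots$ with $v_j\in\mathcal K_j\setminus\mathcal K_{j-1}$ for $j\le d$. By convention, $v_{d+1}=0$ and $h_{d+1,d}=0$. Let $V_k=[v_1\ \cdots\ v_k]$. Expanding the vectors $Av_j$ in the basis defines an upper Hessenberg matrix $H_k$ of order $k$ with

$$AV_k=V_kH_k+h_{k+1,k}v_{k+1}e_k^T. \tag{2.3}$$

If $H_k$ is nonsingular, the Q-OR iterate is $x_k^O=V_ky$, where $H_ky=e_1$. By (2.3), its residual is

$$r_k^O=b-AV_ky=-h_{k+1,k}\,y_k\,v_{k+1}. \tag{2.4}$$

## 3. The optimal basis.

Both algorithms are handled by the following observation.

**LEMMA 3.1.** *Let $1\le k\le d$ and let $v_1,\dots,v_{k+1}$ belong to an ascending basis. If $v_{k+1}\perp A\mathcal K_k$, then $H_k$ is nonsingular and $x_k^O=x_k^G$.*

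*Proof.* If $H_ky=0$, then $AV_ky$ is a multiple of $v_{k+1}$ by (2.3). It thus lies in $A\mathcal K_k$ and is orthogonal to $A\mathcal K_k$. Hence $AV_ky=0$ and $y=0$, so $H_k$ is nonsingular. By (2.4), $r_k^O\perp A\mathcal K_k$, so $x_k^O$ satisfies (2.1). ∎

### 3.1. The construction from the moment matrices.

This is the algorithm of [5, Section 3.1]. Let $v_1=b$. At step $k=1,\dots,d-1$, form $K=[b\ \ Ab\ \cdots\ A^kb]$ and the positive definite matrix $M=K^TK$. Define $z\in\mathbb R^{k+1}$ and $v_{k+1}$ by

$$z_1=\sqrt{(M^{-1})_{1,1}},\qquad M_{2:k+1,\,2:k+1}\,z_{2:k+1}=-z_1M_{2:k+1,\,1},\qquad v_{k+1}=Kz. \tag{3.1}$$

The vectors $z$, padded with zeros, are the columns of the triangular matrix called $U^{-1}$ in [5]. Step $k$ *breaks down* if the diagonal entry $z_{k+1}$ is zero, that is, if $v_{k+1}\in\mathcal K_k$.

We can now prove the main result, which contains [5, Theorem 3.1].

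**THEOREM 3.2.** *Let $1\le k\le d$, and assume that (3.1) does not break down at steps $1,\dots,\min(k,d-1)$. Then these steps produce an ascending basis, $H_k$ is nonsingular, and $x_k^O=x_k^G$. In particular, if there is no breakdown, Q-OR and GMRES have the same residual norms at every iteration.*

*Proof.* At any step, the linear system in (3.1) says that all entries of $Mz=K^Tv_{k+1}$ after the first are zero. In other words,

$$v_{k+1}\perp Ab,\ A^2b,\ \dots,\ A^kb. \tag{3.2}$$

To check the normalization, write $Mz=ce_1$. Then $z_1=c(M^{-1})_{1,1}=cz_1^2$, so $\|v_{k+1}\|^2=z^TMz=cz_1=1$. In the absence of breakdown the basis is therefore ascending. Lemma 3.1 applies, by (3.2) if $k<d$ and because $v_{d+1}=0$ if $k=d$. ∎

The hypothesis can be restated in terms of GMRES alone.

**PROPOSITION 3.3.** *Let $1\le k<d$. Step $k$ of (3.1) gives $v_{k+1}=\pm r_k^G/\|r_k^G\|$. It breaks down if and only if GMRES stagnates at iteration $k$.*

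*Proof.* The first claim follows from (3.2) and (2.2). Breakdown thus means $b-Ax_k^G\in\mathcal K_k$. Since $b,\dots,A^kb$ are linearly independent, this is equivalent to $x_k^G\in\mathcal K_{k-1}$, and hence to $x_k^G=x_{k-1}^G$. ∎

No other basis can remove this hypothesis. Suppose that some Q-OR method has $\|r_k^O\|=\|r_k^G\|$ for a $k<d$. Then $r_k^O=r_k^G\neq0$ by uniqueness of the minimizer. By (2.4), its basis vector is $v_{k+1}=\pm r_k^G/\|r_k^G\|$. As $v_{k+1}\notin\mathcal K_k$, GMRES does not stagnate at iteration $k$.

### 3.2. The construction by a recurrence.

The practical method, Q-OR-optinv [5, Algorithm 1], starts from $v_1=b$ and computes at step $k$

$$s=(V_k^TV_k)^{-1}V_k^TAv_k,\qquad \alpha=\|Av_k\|^2-(V_k^TAv_k)^Ts,\qquad \beta=\frac{\alpha}{v_k^TAv_k},$$

$$h_{1:k,k}=s+\beta e_k,\qquad \tilde v=Av_k-V_kh_{1:k,k},\qquad h_{k+1,k}=\|\tilde v\|. \tag{3.3}$$

If $k<d$, it then sets $v_{k+1}=\tilde v/h_{k+1,k}$. The inverse Cholesky factors in [5] serve only to evaluate $s$ and $\alpha$. Step $k$ *breaks down* if $v_k^TAv_k=0$.

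**THEOREM 3.4.** *Let $1\le k\le d$, and assume that steps $1,\dots,k-1$ of (3.3) do not break down. Then step $k$ breaks down if and only if GMRES stagnates at iteration $k$. If it does not, the basis obtained is ascending, $H_k$ is nonsingular, and $x_k^O=x_k^G$.*

*Proof.* We show by induction that the basis is ascending and that $v_k\perp A\mathcal K_{k-1}$. This is clear for $k=1$. Assume it for $k$, and note that $A\mathcal K_k=A\mathcal K_{k-1}+\operatorname{span}\{Av_k\}$.

By (2.2), $v_k$ is a nonzero multiple of $r_{k-1}^G$. Hence $v_k^TAv_k=0$ if and only if $r_{k-1}^G\perp A\mathcal K_k$. By (2.1), this is stagnation at iteration $k$.

Suppose now that $v_k^TAv_k\ne0$. The vector $w=Av_k-V_ks$ is the component of $Av_k$ orthogonal to $\mathcal K_k$, and

$$\alpha=w^TAv_k,\qquad \tilde v=w-\beta v_k.$$

Both $w$ and $v_k$ are orthogonal to $A\mathcal K_{k-1}\subset\mathcal K_k$, and $\tilde v^TAv_k=\alpha-\beta\,v_k^TAv_k=0$. Therefore $\tilde v\perp A\mathcal K_k$. If $k<d$, then $w\ne0$, so $\tilde v\in\mathcal K_{k+1}\setminus\mathcal K_k$ and the induction continues. If $k=d$, then $w=0$, so $\beta=0$ and $\tilde v=0$. In both cases the computed coefficients satisfy (2.3), and Lemma 3.1 applies. ∎

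By (2.2), the two algorithms produce the same vectors up to sign until the first breakdown. Since $w$ is a multiple of the next Arnoldi vector, the formula $\tilde v=w-\beta v_k$ is a rescaled form of the known relation between consecutive GMRES residuals and the residual of the full orthogonalization method; see [2].

## 4. Properties of the optimal basis.

In [5] the basis is found by maximizing the entries of the first row of $U^{-1}$ in absolute value. We now show that this description gives the same vectors.

For $u\in\mathcal K_d$, let $\varphi(u)$ be the coefficient of $b$ when $u$ is expanded in $b,Ab,\dots,A^{d-1}b$. Let $v_1,\dots,v_k$, with $k\le d$, be produced by either algorithm without breakdown. The entries in question are $\nu_{1,j}=\varphi(v_j)$, and we write $\nu=[\nu_{1,1}\ \cdots\ \nu_{1,k}]^T$.

**LEMMA 4.1.** *We have $\nu_{1,k}\ne0$ and*

$$\varphi(u)=\nu_{1,k}\,v_k^Tu\qquad\text{for all }u\in\mathcal K_k. \tag{4.1}$$

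*Proof.* Since $u-\varphi(u)b\in A\mathcal K_{k-1}$, we have $v_k^Tu=\varphi(u)\,v_k^Tb$. Taking $u=v_k$ gives $1=\nu_{1,k}\,v_k^Tb$. Multiplying the first equality by $\nu_{1,k}$ gives (4.1). ∎

**COROLLARY 4.2.** *The vectors $\pm v_k$ are the only unit vectors of $\mathcal K_k$ that maximize $|\varphi|$. Moreover,*

$$|\nu_{1,k}|=\frac1{\|r_{k-1}^G\|},\qquad V_k^Tv_k=\frac{\nu}{\nu_{1,k}}.$$

*Proof.* The first claim is the Cauchy–Schwarz inequality applied to (4.1). For the other two, take $u=r_{k-1}^G=\pm\|r_{k-1}^G\|v_k$, for which $\varphi(u)=1$, and then $u=v_1,\dots,v_k$. ∎

The last formula is [5, Lemma 4.1]. It also accounts for the remaining version of the method, [5, Algorithm 0]. That version starts from $\nu_{1,1}=1$ and differs from (3.3) in using

$$t=(V_k^TV_k)^{-1}\nu,\qquad \omega=(V_k^TAv_k)^Tt,\qquad h_{1:k,k}=s+\frac{\alpha}{\omega}\,t,\qquad \nu_{1,k+1}=-\frac{\nu^Th_{1:k,k}}{h_{k+1,k}}.$$

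**COROLLARY 4.3.** *Algorithm 0 of [5] computes the same basis and Hessenberg matrix as (3.3), and it breaks down ($\omega=0$) at the same step. Hence Theorem 3.4 holds for it as well.*

*Proof.* Assume that the two algorithms agree on $V_k$ and that the computed vector $\nu$ has entries $\varphi(v_j)$, as is the case for $k=1$. Corollary 4.2 gives $t=\nu_{1,k}e_k$, so $\omega=\nu_{1,k}\,v_k^TAv_k$. Thus $\omega=0$ exactly when (3.3) breaks down, and otherwise $(\alpha/\omega)t=\beta e_k$. For $k<d$ we have $\varphi(Av_k)=0$. Applying $\varphi$ to $h_{k+1,k}v_{k+1}=Av_k-V_kh_{1:k,k}$ then shows that the computed $\nu_{1,k+1}$ equals $\varphi(v_{k+1})$. ∎

## 5. Conclusion.

In exact arithmetic, the algorithms for the optimal Q-OR basis all enforce $v_{k+1}\perp A\mathcal K_k$. This condition alone makes the Q-OR iterate exist and coincide with the GMRES iterate, and the algorithms can meet it until GMRES first stagnates. Our argument does not address rounding errors, so the good attainable accuracy observed in [5] is not explained here.
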